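# Optimal sample sizes for detecting differential association in large sparse contingency tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to decide whether two independent $I\times J$ contingency tables have the same odds ratios or lie at $L_1$ distance at least $\varepsilon$ from every such pair. For $I\le J$ the answer is, up to absolute constants,
$$\frac{(IJ)^{1/2}}{\varepsilon^{2}}+\frac{(IJ)^{2/3}}{\varepsilon^{4/3}}+\min\Big\{\frac{I^{1/4}J^{7/8}}{\varepsilon},\frac{I^{2/7}J^{6/7}}{\varepsilon^{8/7}}\Big\}.$$
Nothing is assumed about the cell probabilities, the margins or the common association. At fixed $\varepsilon$ we also solve the problem for any fixed number $K$ of tables, where a further term $J^{(4K-2)/(4K-1)}$ appears. As an application, we obtain the optimal sample size for testing quasi-symmetry.

**Mathematics Subject Classification (2020).** 62H17, 62C20, 62G10

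**Keywords.** Differential association, no three-factor interaction, sparse tables, conditional inference, minimax testing

## 1. Introduction

A basic question about two cross-classified populations is whether their association structures agree once differences in the margins are set aside. This is Bartlett's hypothesis of no three-factor interaction [1]. It is usually examined through chi-squared approximations [3], association models [2] or exact conditional tests [8].

Ghoreishi and Wu [11] expand the difference of the two structures in orthogonal components and seek guarantees that adjust to the size of the tables. Their risk bounds require a link with bounded derivative, which excludes log odds ratios, and they give no lower bounds. This leaves open how much data is needed to detect any differential association in large tables.

Sharp answers are known for simpler hypotheses. Chan et al. [7] treated equality of two distributions, and Diakonikolas and Kane [9] treated independence. Canonne et al. [5] gave upper bounds for conditional independence, with matching lower bounds in several regimes; see also [14]. In each of these models the fitted table is an explicit function of the margins. Bartlett's model has no such formula. For the related Bradley–Terry model, Makur and Singh [12] analyze minimax tests on a fixed comparison graph under expansion and boundedness conditions. To our knowledge, the optimal sample size for Bartlett's hypothesis with arbitrary cell probabilities has not been determined.

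The difficulty already appears when $I=J$. With $I^{4/3}$ observations, the signal may be carried by about $I^{2/3}$ cells that are observed twice. Fitting the $2I$ row and column effects can perturb a chi-squared statistic by order $I$, which is much larger. We therefore use conditional residuals, whose null mean is exactly zero. A second statistic checks that conditioning has not absorbed the signal.

The contributions of this paper are as follows.

- For two tables, we find the optimal sample size for all shapes and all small separations, with no logarithmic gap.
- For any fixed number of tables and fixed separation, we find it for all shapes. Three tables can be polynomially harder to compare than two.
- We show that conditioning on the sufficient statistic of a $V$-parameter logistic model with bounded integer design vectors removes total variance $O(V)$, whatever the parameters are (Proposition A.1).

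Section 2 gives the definitions and the test statistics. Section 3 states the main theorems, and Section 4 applies them to square tables. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notations and definitions

We observe $n$ independent draws from each of $K$ tables. Table $t$ has probability $p_{ijt}$ in cell $(i,j)$, and zeros are allowed. We write $\sigma(x)=1/(1+e^{-x})$ and denote unit vectors by $\mathbf e$. The letters $c,C$ denote positive constants, and $\lesssim$, $\asymp$ hide such constants. "With high probability" means with probability at least $1-\alpha$ for an arbitrarily small fixed $\alpha$, on which constants may depend.

### 2.2. Differential association structure

Let $\mathcal C$ be the closure of the set of arrays
$$q_{ijt}=\exp(c_{ij}+a_{it}+b_{jt}),$$
and put
$$\Delta(p)=\inf_{q\in\mathcal C}\sum_{i,j,t}|p_{ijt}-q_{ijt}|.$$
Requiring the tables of $q$ to sum to one changes this distance by at most a factor of two. For two positive tables, $\Delta(p)=0$ exactly when all the components
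$$d_{kk'}=\sum_{i,j}\mu_{ik}\nu_{jk'}\log(p_{ij1}/p_{ij2})$$
of [11] vanish, where $\mu,\nu$ are complete systems of orthonormal row and column contrasts.

Let $n_K(I,J,\varepsilon)$ be the least $n$ for which some randomized test of
$$H_0:\Delta(p)=0\qquad\text{against}\qquad H_1:\Delta(p)\ge\varepsilon$$
has both error probabilities at most $1/3$, uniformly in $p$.

### 2.3. Comparison experiments

Our tests convert the tables into experiments of the following kind. A finite set of *moves* is divided into pairs $\{m,\bar m\}$ of mutual reverses. Each move has a design vector $g(m)\in\{0,\pm1\}^V$ and a feature vector $f(m)\in\{0,\pm1\}^D$. Both have at most $\kappa$ nonzero entries and change sign under reversal.

Finitely many *slots* act independently. Slot $s$ outputs $m_s=m$ with probability $\mu_s(m)$, and otherwise outputs nothing. Put $\mu=\sum_s\mu_s$, and let $N$ be a known upper bound on $\sum_m\mu(m)$. Define
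$$\operatorname{asym}=\tfrac12\sum_m|\mu(m)-\mu(\bar m)|,\qquad \operatorname{drift}=\Big\|\sum_m\mu(m)f(m)\Big\|_1 .$$
The experiment is *logistic* if some $\varphi\in\mathbb R^V$ satisfies $\mu_s(m)=e^{\varphi\cdot g(m)}\mu_s(\bar m)$ for all $s,m$.

For two tables, a move will consist of one observation from each table in a common column. Its reverse interchanges the two rows.

### 2.4. Conditional residuals

Given a move $m$ and a list $G$ of moves, let $S$ be the sum of all their design vectors. Consider all ways of reversing some of these moves, possibly none, that preserve $S$. Let $A(m\mid G)$ be the fraction of them in which $m$ is reversed.

In a logistic experiment, given the unordered pairs that were output, an orientation has probability proportional to $e^{\varphi\cdot S/2}$. It is therefore uniform given $S$. Hence $A(m\mid G)$ is the conditional probability, given the pairs and $S$, that the slot which produced $m$ would have produced $\bar m$.

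We average this quantity over subsamples, as in [4]. Take two independent copies $(m_s)$ and $(m_s')$ of the experiment, and independent Bernoulli$(\rho)$ variables $\xi_s$. Let $G_s$ list the outputs $m_r$ with $r\ne s$ and $\xi_r=1$. Put
$$\bar A_s(m)=E_\xi A(m\mid G_s),\qquad X=\sum_s\bar A_s(m'_s)f(m'_s),\qquad Y=\sum_s\big|\bar A_s(m'_s)-\tfrac12\big|, \tag{2.1}$$
where empty slots contribute zero.

## 3. Theoretical results

### 3.1. Optimal sample size for two tables

**Theorem 3.1.** *There is an absolute constant $\varepsilon_0>0$ such that, for $2\le I\le J$ and $0<\varepsilon\le\varepsilon_0$,*
$$n_2(I,J,\varepsilon)\asymp\frac{(IJ)^{1/2}}{\varepsilon^{2}}+\frac{(IJ)^{2/3}}{\varepsilon^{4/3}}+\min\Big\{\frac{I^{1/4}J^{7/8}}{\varepsilon},\frac{I^{2/7}J^{6/7}}{\varepsilon^{8/7}}\Big\}. \tag{3.1}$$
*The implied constants are absolute.*

When $J\le I^2$ the last term is dominated, and (3.1) is the sample size for testing whether the two tables are identical [7]. Unknown row and column effects of arbitrary size then cost only a constant factor. For square tables and fixed $\varepsilon$, order $I^{4/3}$ observations suffice, although almost all cells are empty.

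For every shape, (3.1) agrees with the upper bound of [5, Theorem 1.3] for conditional independence, which is the submodel $a_{it}=0$. The case $I=2$ concerns homogeneity of the odds ratios of $J$ two-by-two tables.

### 3.2. Optimal sample size for several tables

**Theorem 3.2.** *For each $K\ge2$ there is $\varepsilon_0(K)>0$ such that, for $0<\varepsilon\le\varepsilon_0(K)$ and $K\le I\le J$,*
$$n_K(I,J,\varepsilon)\asymp (IJ)^{2/3}+I^{2/7}J^{6/7}+J^{(4K-2)/(4K-1)}. \tag{3.2}$$
*The implied constants depend only on $K$ and $\varepsilon$.*

For example, three $3\times J$ tables require order $J^{10/11}$ observations, whereas conditional independence given the column can be tested with order $J^{6/7}$ [5].

We do not determine the dependence on $\varepsilon$ for $K\ge3$. The tests behind both theorems search over large finite sets, and we make no claim about their running time or their performance in small samples.

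## 4. Application to square tables

A square probability table is *quasi-symmetric* [6] if it is a limit of tables $s_{uv}e^{\theta_u}$ with $s$ symmetric. This is a standard model for social mobility. If $p_{uv}$ is the probability that $u$ meets and defeats $v$, it is the Bradley–Terry model with an arbitrary unknown distribution of matches.

**Corollary 4.1.** *For $I\ge4$ and $\varepsilon$ below an absolute constant, the number of observations needed to test quasi-symmetry of an $I\times I$ table against $L_1$ distance $\varepsilon$ is of exact order*
$$I^{4/3}\varepsilon^{-4/3}+I\varepsilon^{-2}.$$

## Appendix

We first solve a testing problem for comparison experiments. We then reduce the tables to that problem, and finally prove the lower bounds.

### A.1. Two propositions

**Proposition A.1.** *Let $T_e$ be finitely many independent Bernoulli variables. Let $g_e\in\mathbb Z^V$ satisfy $|g_e|^2\le\kappa$, where $\kappa\ge1$, and put $S=\sum_eT_eg_e$. Then*
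$$\sum_e\operatorname{Var}E(T_e\mid S)\le C_\kappa V.$$

**Proof.** Put $v_e=\operatorname{Var}T_e$. For a set $U$ of indices, let $H(U)$ be the entropy of $S_U=\sum_{e\in U}T_eg_e$. Let $\Sigma_U$ be its covariance and $L(U)=\log\det(\mathrm{Id}+\Sigma_U)$. We claim that
$$|H(U)-L(U)/2|\le C_\kappa V. \tag{A.1}$$
For the upper bound on $H(U)$, add a uniform point of the unit cube to $S_U$ and use the Gaussian maximum entropy inequality.

For the lower bound, let $\Phi=\sum_F\prod_{e\in F}v_e$, summed over the sets $F\subset U$ whose vectors are linearly independent. The Cauchy–Binet formula and Hadamard's inequality give $e^{L(U)}\le\kappa^V\Phi$. Draw $F$ with probability $\prod_{e\in F}v_e/\Phi$ and put $\pi_e=P(e\in F)$, so that $\sum\pi_e\le V$. Indices with $\pi_e=0$ are omitted below. Subadditivity of entropy gives
$$\log\Phi=\operatorname{Ent}(F)+\sum_e\pi_e\log v_e\le V+\sum_e\pi_e\log(v_e/\pi_e).$$

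The characteristic function of $T_e$ has modulus at most $\psi_e(x)=e^{-v_e(1-\cos x)}$. The average of $e^{-\lambda(1-\cos x)}$ over the circle is at most $\lambda^{-1/2}$. If $u$ is uniform on the torus, the angles $g_e\cdot u$, $e\in F$, are independent and uniform. Fourier inversion and Hölder's inequality with weights $P(F)$, a step familiar from Brascamp–Lieb inequalities, give
$$\max_yP(S_U=y)\le E_u\prod_e\psi_e(g_e\cdot u)\le\prod_F\Big(E_u\prod_{e\in F}\psi_e(g_e\cdot u)^{1/\pi_e}\Big)^{P(F)}\le\prod_e(\pi_e/v_e)^{\pi_e/2}.$$
Thus $H(U)\ge(\log\Phi-V)/2$, proving (A.1).

Let $U_\rho$ contain each index independently with probability $\rho$, and write $\mathcal I$ for mutual information. By data processing,
$$H(U\cup e)-H(U\setminus e)=\mathcal I(T_e;S_{U\cup e})\ge\mathcal I(T_e;S).$$
Hence $\frac{d}{d\rho}EH(U_\rho)\ge\sum_e\mathcal I(T_e;S)$.

For $e\in U$ put $h_e=v_eg_e^T(\mathrm{Id}+\Sigma_U)^{-1}g_e$. Then $\sum_{e\in U}h_e\le V$ and $(1-h_e)^{-1}\le1+\kappa$. Consequently
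$$L(U)-L(U\setminus e)=-\log(1-h_e)\le(1+\kappa)h_e,$$
and $\frac d{d\rho}EL(U_\rho)\le(1+\kappa)V/\rho$. Integrating both derivative bounds over $[1/2,1]$ and using (A.1) gives $\sum_e\mathcal I(T_e;S)\le C_\kappa V$. Pinsker's inequality finishes the proof. $\square$

**Proposition A.2.** *For every $\kappa$ and $\alpha>0$ there are constants $c,C,R$ with the following property. If*
$$\delta^4\ge CN(N+D)(D+V^2), \tag{A.2}$$
*then $R$ independent copies of a comparison experiment suffice to distinguish, with errors at most $\alpha$, between*

*i) the experiment is logistic and $\operatorname{asym}\le c\delta$;*

*ii) $\operatorname{drift}\ge\delta$.*

**Proof.** We may assume $\delta\le\kappa N$, since otherwise (ii) is impossible. Taking $C$ large then makes $NV/\delta^2$ and $V/\delta$ arbitrarily small. Put $\rho=V/(c\delta)\le1$.

We construct a test that rejects under (ii) with probability at least an absolute constant. Its rejection probability under (i) will be arbitrarily small when $c$ is small and then $C$ is large. Repeating it a bounded number of times, and rejecting if any run rejects, proves the proposition.

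*The test.* We use flattening weights as in [9] and an inner product of independent copies as in [14]. From one copy, let $F_k$ count the outputs whose $k$th feature is nonzero, and put $\nu_k=EF_k$. Define
$$\langle x,y\rangle=\sum_{k\le D}\frac{x_ky_k}{1+F_k},\qquad \tau=\frac{\delta^2}{16\sum_k(1+F_k)},$$
and let $\|\cdot\|$ be the corresponding norm. From further copies compute $X,Y$ as in (2.1), and an independent version $X'$ of $X$. Reject if
$$Y\ge\delta/(32\kappa)\qquad\text{or}\qquad|\langle X,X'\rangle|\ge\tau/4.$$

Each $F_k$ is a sum of independent indicators, so $Ex^{F_k}\le e^{-\nu_k(1-x)}$ on $[0,1]$. Integration gives $E(1+F_k)^{-1}\le1/\nu_k$ and $E(1+F_k)^{-2}\le2/\nu_k^2$. Also $\sum\nu_k\le\kappa N$. With high probability, therefore, $\tau\gtrsim\delta^2/(N+D)$ and
$$B:=\rho^2\|\nu\|^2+\Big(\sum_k\frac{\nu_k^2}{(1+F_k)^2}\Big)^{1/2}\lesssim\rho^2N+\sqrt{\min(N,D)}.$$
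By (A.2), $B/\tau$ is then arbitrarily small. We condition on such values of $(F_k)$.

*The effect of averaging.* Let $\Psi$ be a function of the subsampled outputs, with values in a Euclidean space and norm at most $M$. Write the Hoeffding decomposition [10] of its average as
$$E_\xi\Psi=E\Psi+\sum_s\Lambda_s(m_s)+\Omega,$$
where $\Omega$ collects the terms of order at least two. Then
$$\operatorname{Var}E_\xi\Psi\le\rho\operatorname{Var}\Psi,\qquad\|\Lambda_s\|\le2\rho M,\qquad E\|\Omega\|^2\le\rho^2M^2. \tag{A.3}$$
Indeed, averaging over one $\xi_s$ sends a centered function $h$ of that subsampled slot to $\rho\{h(m_s)-Eh(m_s)\}$. This multiplies its second moment by at most $\rho$. The second moment of a term of order $k$ is therefore multiplied by at most $\rho^k$.

Apply this to $\Psi=\sum_{s,m}\mu_s(m)A(m\mid G_s)f(m)$, for which $M=\|\nu\|$. With $\Lambda=\sum_s\Lambda_s$ and $Z=X-E_\xi\Psi$, we have
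$$X=EX+\Lambda+\Omega+Z.$$
For a random vector $W$, let $[W]$ be the Hilbert–Schmidt norm of $E(W\otimes W)$. Independent vectors satisfy $E\langle W_1,W_2\rangle^2\le[W_1][W_2]$, with equality if they have the same law.

Independence of the slots $m'_s$ gives $E(v\cdot Z)^2\le\kappa\sum_k\nu_kv_k^2$ for every $v$, where the dot is the ordinary product. Thus, under either hypothesis,
$$[\Omega+Z]\lesssim B,\qquad\|\Lambda_s\|^2\le4B. \tag{A.4}$$

*Case (i).* Fix $s$ and a pair $\{m,\bar m\}$, and put $\eta=\sigma(\varphi\cdot g(m))$. Adjoin to $G_s$ an independent move that equals $m$ with probability $\eta$ and $\bar m$ otherwise. Let $T$ indicate the first outcome, and let $\hat T$ be its conditional mean given the pairs and $S$.

By Section 2.4, $\hat T=1-A(m\mid G_s)$ when $T=1$, and $\hat T=A(\bar m\mid G_s)$ when $T=0$. Put $\chi=E(\hat T-\eta)^2$. Since $E\hat T=\eta$ and $ET\hat T=\eta^2+\chi$,
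$$\eta EA(m\mid G_s)=(1-\eta)EA(\bar m\mid G_s)=\eta(1-\eta)-\chi .$$
In particular $EX=0$. The definition of $\chi$ also gives
$$\eta\operatorname{Var}A(m\mid G_s)+(1-\eta)\operatorname{Var}A(\bar m\mid G_s)\le\chi.$$
Apply Proposition A.1 to the subsample, conditionally on its unordered pairs. This yields $\rho\sum\{\mu_s(m)+\mu_s(\bar m)\}\chi\lesssim V$, summed over slots and pairs. With (A.3) and Cauchy–Schwarz,
$$EY\lesssim\operatorname{asym}+V/\rho+\sqrt{NV},$$
which is an arbitrarily small multiple of $\delta$.

It remains to bound $\Lambda$. Fix $v$ and put
$$q(m)=v\cdot f(m),\qquad Q^2=\sum_m\mu(m)q(m)^2\le\kappa\sum_k\nu_kv_k^2.$$
Let $h_s=v\cdot\Lambda_s$, $h=\sum h_s$ and $\tilde h=\sum\xi_sh_s$. Let $r_s=\xi_sq(m_s)A(m_s\mid G_s)$. Since $h$ is an orthogonal projection of $v\cdot E_\xi\Psi$, and $G_s$ does not involve slot $s$,
$$\rho Eh^2=\rho E\{\tilde h\,(v\cdot\Psi)\}=E\sum_sr_s(\tilde h-\xi_sh_s).$$
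The sum $2\sum r_s$ equals $\sum\xi_sq(m_s)$ minus its conditional mean given the pairs and $S$ of the subsample. Hence $E(\sum r_s)^2\le\rho Q^2$. Also $\sum Er_s^2\le\rho Q^2$ and $E\tilde h^2=\sum E\xi_sh_s^2=\rho Eh^2$.

Cauchy–Schwarz now gives $Eh^2\le4Q^2$. Therefore $[\Lambda]\lesssim B$ and $E\langle X,X'\rangle^2\lesssim B^2$. Markov's inequality shows that rejection is arbitrarily unlikely.

*Case (ii).* We use the elementary inequality
$$E\|W\|^4\lesssim(E\|W\|^2)^2+\sum_sE\|W_s\|^4, \tag{A.5}$$
valid when $W$ is a constant plus independent centered vectors $W_s$. Put
$$\Gamma=\sum_{s,m}\mu_s(m)\big|E\bar A_s(m)-\tfrac12\big|.$$

Suppose first that $\Gamma>\delta/(4\kappa)$. Choose signs so that the scalar $\Psi_0=\sum_{s,m}\pm\mu_s(m)\{A(m\mid G_s)-\frac12\}$ has mean $\Gamma$. It is bounded by $N$, and $\rho N/\Gamma$ is arbitrarily small. Apply (A.5) and the Paley–Zygmund inequality to the constant and linear terms of $E_\xi\Psi_0$, and use (A.3) for the remainder. With probability at least an absolute constant, $|E_\xi\Psi_0|\ge\Gamma/4$.

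On this event, $Y$ is conditionally a sum of independent terms in $[0,1]$ with total mean at least $\Gamma/4$. Since $\delta$ is large, $Y\ge\Gamma/8$ with conditional probability at least $1/2$, and the test rejects.

Suppose next that $\Gamma\le\delta/(4\kappa)$. Then $\|EX\|_1\ge\delta/4$, so $\|EX\|^2\ge\tau$. Put $W=EX+\Lambda$, $\Sigma=E(W\otimes W)$ and $H=[W]\ge\tau$. Let $W'$ be the corresponding part of $X'$. Applying (A.5) first to $W$ and then to $W'$ gives
$$E\langle W,W'\rangle^4\lesssim H^4+\sum_sE\langle\Lambda_s,\Sigma\Lambda_s\rangle^2+\sum_{s,r}E\langle\Lambda_s,\Lambda'_r\rangle^4\lesssim H^4+BH^3+B^2H^2.$$
The last step uses (A.4) and the fact that $\sum_sE\langle\Lambda_s,\Sigma\Lambda_s\rangle$ and $\sum_{s,r}E\langle\Lambda_s,\Lambda'_r\rangle^2$ are at most $H^2$.

Since $E\langle W,W'\rangle^2=H^2$, Paley–Zygmund gives $|\langle W,W'\rangle|\ge H/2$ with probability at least an absolute constant. Finally,
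$$E\{\langle X,X'\rangle-\langle W,W'\rangle\}^2\lesssim BH+B^2,$$
which is negligible compared with $H^2$. The test again rejects with constant probability. $\square$

### A.2. Estimating the row effects

A *Poisson sample* is an array of independent Poisson counts with means $np_{ijt}$. Any bounded number of independent Poisson samples can, with high probability, be extracted from $O(n)$ observations per table. Power functions and $\Delta$ are continuous in $p$. After halving $\varepsilon$, we may therefore assume in the upper bounds that all $p_{ijt}$ are positive.

**Lemma A.3.** *(a) Given at most $n^C$ linear forms $l$ on $\mathbb R^V$, there is a set of $n^{O(V)}$ points such that every $a\in\mathbb R^V$ has a representative $a'$ in it with $|\sigma(l(a))-\sigma(l(a'))|\le n^{-3}$ for all $l$.*

*(b) Consider $n^{O(V)}$ logistic experiments, each with at most $n^C$ moves. From one run of each, possibly dependent across experiments, all their asymmetries can be estimated with high probability within $O(\sqrt{NV\log n}+V\log n)$.*

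**Proof.** An arrangement of $M$ hyperplanes in $\mathbb R^V$ has at most $(2M+1)^V$ faces. For (a), take one point from each face cut out by the hyperplanes $\sigma(l(a))=kn^{-3}$, $0<k<n^3$.

For (b), use the statistic $\max_\psi\sum_s\operatorname{sign}(\psi\cdot g(m_s))$, in the spirit of [16]. For fixed $\psi$ the sum has mean at most $\operatorname{asym}$, with equality at $\psi=\varphi$. There are $n^{O(V)}$ sign patterns, so Bernstein's inequality and a union bound apply. $\square$

For two tables put $x_{ij}=np_{ij1}$, $y_{ij}=np_{ij2}$ and $w=x+y$. For $a\in\mathbb R^I$ define
$$\Delta_j(a)=\inf_b\sum_i|x_{ij}\sigma(-a_i-b)-y_{ij}\sigma(a_i+b)|=\inf_b\sum_i|x_{ij}-w_{ij}\sigma(a_i+b)|.$$
The next lemma avoids the logarithm in the leading term of Lemma A.3.

**Lemma A.4.** *Let $n\ge J\ge I$. There is an estimator $\hat a$, based on three Poisson samples, such that under $H_0$, with high probability,*
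$$\sum_j\Delta_j(\hat a)\lesssim\sqrt{nI}+J\log n.$$

**Proof.** Write $\theta_{ij}=\log(x_{ij}/y_{ij})=a_i+b_j$. Apply Lemma A.3(a) to the forms $a_i+b_j$ to obtain a finite set $\Theta$ of such arrays. Keeping $w$ fixed, we may assume $\theta\in\Theta$. This changes the sampling law and $\sum_j\Delta_j$ by $O(n^{-2})$. Put $\Gamma=\log(n|\Theta|)\lesssim J\log n$.

*A confidence set.* Let $\ell(\theta')$ be the binomial log likelihood of the table labels in the first sample. Let $h_{ij}(\theta')$ be one minus the Hellinger affinity of the Bernoulli laws with logits $\theta_{ij}$ and $\theta'_{ij}$. Then
$$Ee^{\{\ell(\theta')-\ell(\theta)\}/2}=e^{-\sum wh(\theta')}.$$
By Markov's inequality and a union bound, with high probability the set $\Theta_0=\{\theta'\in\Theta:\ell(\theta')\ge\max\ell-2\Gamma\}$ contains $\theta$, and all its members satisfy $\sum wh(\theta')\le2\Gamma$.

Define cellwise $v(\theta')=x\sigma(-\theta')+y\sigma(\theta')$. We have
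$$2h(\theta')\ge\Big(\sqrt{\sigma(\theta)\sigma(-\theta')}-\sqrt{\sigma(-\theta)\sigma(\theta')}\Big)^2,$$
so $v(\theta')\lesssim wh(\theta')$ wherever $|\theta'-\theta|>1$. Also $v(\theta')\ge\min(x,y)\ge v(\theta)/2$, and shifting $\theta'$ by at most one changes $v$ by at most a factor $e$.

Given $\theta^0,\theta^1\in\Theta_0$, call a cell *bad* if either array differs there from $\theta$ by more than one, and *good* otherwise. These facts imply
$$\sum_{\rm bad}\{v(\theta^0)+v(\theta^1)\}\lesssim\Gamma. \tag{A.6}$$

*Refinement.* Fix $\theta^0\in\Theta_0$, with row effects $a^0$. In the other two samples, keep observations of table 1 with probability $\sigma(-\theta^0)$ and those of table 2 with probability $\sigma(\theta^0)$. Put $v^0=v(\theta^0)$ and $P_j=\sum_iv^0_{ij}$. Let $z_j$ be one plus the number kept in column $j$ of the second sample.

Split column $j$ of the third sample at random into $z_j$ slots. A slot with exactly one kept observation from each table, in distinct rows $i,i'$, outputs a move with $g=\mathbf e_i-\mathbf e_{i'}$. This experiment is logistic with $\varphi=a-a^0$. For any $\varphi'$,
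$$\max_\psi\sum_m\mu(m)\operatorname{sign}(\psi\cdot g)\,\sigma(-\varphi'\cdot g)=\sum_m\mu(m)|\sigma(\varphi\cdot g)-\sigma(\varphi'\cdot g)|=:L(\varphi').$$
The functions on the left are products from two bounded VC-subgraph classes of dimension $O(I)$. Their $L_2$ covering numbers at radius $\eta$ are thus at most $(C/\eta)^{CI}$ under every probability measure. By symmetrization and Dudley's bound [15, Sections 2.2, 2.3 and 2.6], their empirical sums have expected uniform error $O(\sqrt{nI})$.

Choose $\theta^1\in\Theta_0$, with row effects $\hat a$, to minimize the empirical version of $L(\hat a-a^0)$. Since $\theta\in\Theta_0$, we obtain $L(\hat a-a^0)\lesssim\sqrt{nI}$ with high probability.

*Conclusion.* Call column $j$ regular if $P_j\ge1$, $P_j/2\le z_j\le3P_j$, and its bad cells carry at most half of $P_j$. By Chebyshev's inequality and (A.6), the other columns have $\sum P_j\lesssim\Gamma$ with high probability.

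Put $d=\theta^1-\theta$. On good cells both thinned means are comparable with $v^0$. Hence
$$L(\hat a-a^0)\gtrsim\sum_{j\ \rm regular}\frac1{P_j}\sum_{i,i'\ \rm good}v^0_{ij}v^0_{i'j}|d_{ij}-d_{i'j}|\gtrsim\sum_{j\ \rm regular}\ \sum_{i\ \rm good}v^0_{ij}|d_{ij}-c_j|$$
for suitable $|c_j|\le1$. Set $c_j=0$ in the other columns. The quantity $|x-w\sigma(\theta^1-c_j)|$ is $O(v^0|d-c_j|)$ on good cells and $O(v(\theta^1))$ on bad cells. Summing proves the lemma. $\square$

### A.3. Proof of the upper bound in Theorem 3.1

Let $n$ be a large constant multiple of (3.1).

*Step 1: one column.* Fix $a$ and a column, and omit its index. Put
$$P(b)=\sum_ix_i\sigma(-a_i-b),\qquad Q(b)=\sum_iy_i\sigma(a_i+b).$$
There is a unique $b^\circ$ with $P(b^\circ)=Q(b^\circ)=:\omega$. Let $x_i',y_i'$ be the summands at $b^\circ$. Then $\Delta_j(a)\le\|x'-y'\|_1\le2\omega$.

Suppose $M(u,v)=\chi(u,v)x'_uy'_v$ with $\chi$ symmetric and $\chi\ge1$. Summing over $U=\{u:x'_u>y'_u\}$ gives
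$$\sum_u\Big|\sum_v\{M(u,v)-M(v,u)\}\Big|\ge\sum_{u\in U,\,v\notin U}(x'_uy'_v-x'_vy'_u)\ge\frac{\omega\Delta_j(a)}2\ge\frac{\Delta_j(a)^2}4. \tag{A.7}$$

*Step 2: bracketing $b^\circ$.* Give the observations of a pilot Poisson sample independent uniform marks. Let $\hat P(b)$ count those of table 1 in the column with mark below $\sigma(-a_i-b)$. Define $\hat Q(b)$ likewise from table 2 and $\sigma(a_i+b)$. For a large fixed integer $z_0$, put
$$z=z_0+\max_b\min\{\hat P(b),\hat Q(b)\},\qquad b^-=\inf\{b:\hat P(b)\le2z\},\qquad b^+=\sup\{b:\hat Q(b)\le2z\},$$
allowing infinite endpoints. Write $\omega'=\omega+z_0$. Except with probability $Ce^{-c\omega'}$,
$$\tfrac34\omega'\le z\le\tfrac54\omega',\qquad b^-\le b^\circ\le b^+,\qquad P(b^-),\,Q(b^+)\le4\omega'. \tag{A.8}$$
Indeed, $z-z_0$ lies between $\hat P(b^\circ)$ and $\hat Q(b^\circ)$. The first two claims hold when both are within $\omega'/4$ of $\omega$. The third holds if, in addition, $\hat P$ and $\hat Q$ exceed $5\omega'/2$ at the points, if any, where their means equal $4\omega'$. Poisson tail bounds apply to these four events.

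*Step 3: the experiments.* Split the column of a fresh Poisson sample into $z$ slots. Keep observations of table 1 with probability $\sigma(-a_i-b^-)$ and those of table 2 with probability $\sigma(a_i+b^+)$. Put $r(u,v)=\sigma(-a_u-b^-)\sigma(a_v+b^+)$.

If a slot keeps exactly one observation from each table, in distinct rows $u,v$, it outputs the move $(j,u,v)$ with the Metropolis–Hastings probability $\min\{1,e^{a_v-a_u}r(v,u)/r(u,v)\}$. Thus
$$\mu_s(j,u,v)=z^{-2}e^{-\{P(b^-)+Q(b^+)\}/z}\,x_uy_v\min\{r(u,v),e^{a_v-a_u}r(v,u)\}. \tag{A.9}$$
The reverse move is $(j,v,u)$. Take $g=\mathbf e_u-\mathbf e_v$ and $f=\mathbf e_{uj}-\mathbf e_{vj}$, so $V=I$ and $D=IJ$. Under $H_0$, with true row effects $a^*$, this experiment is logistic with $\varphi=a^*-a$ for every value of the pilot.

We use two versions, with a small constant $c_1$.

- Experiment A uses all slots, with $N=n$ and $\delta=c_1\varepsilon n$.
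- Experiment B uses the first slot of each column, with $N=\min(n,J)$ and $\delta=c_1(\varepsilon n)^2/J$. It is run only if $\varepsilon n\le8J$.

The first two terms of (3.1) give (A.2) for A, and the last term gives it for B. In both cases $N\gtrsim\sqrt n$ and $\delta^4\ge CNI^4$. Thus $\delta$ exceeds any prescribed constant multiple of $I\log n$.

*Step 4: drift under $H_1$.* The minimum in (A.9) is a symmetric multiple of $\sigma(-a_u-b^\circ)\sigma(a_v+b^\circ)$. Under (A.8) that multiple is at least one. By (A.7), a column with $\omega>1$ then contributes at least $c\Delta_j(a)$ to the drift of A. A column with $\omega\le1$ contributes at least $c\Delta_j(a)^2$ to the drift of B.

For every $a$ we have $\sum_j\Delta_j(a)\ge\varepsilon n/2$, so one of these two classes carries at least $\varepsilon n/4$. If it is the second, then $\varepsilon n\le8J$ and its sum of squares is at least $(\varepsilon n)^2/(16J)$.

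On the chosen class, let $s_j$ denote $\Delta_j(a)$ or $\Delta_j(a)^2$, respectively. Then $s_j\le4\omega'_j$. For a small constant $\lambda$ and large $z_0$,
$$E\exp\big(\lambda s_j\mathbf 1\{\text{(A.8) fails}\}\big)\le1+C\lambda s_je^{(4\lambda-c)\omega_j'}\le e^{\lambda s_j/4}.$$
Columns are independent, so the failing ones carry more than half of $\sum s_j$ with probability at most $e^{-\lambda\sum s_j/4}$. For any fixed set of $n^{O(I)}$ values of $a$, it follows that with high probability each value gives drift at least $\delta$ in A or in B.

*Step 5: choosing $a$.* Suppose first that $\varepsilon n\ge C_1J\log n$ for a large constant $C_1$. Only A is run. Take $\hat a$ from Lemma A.4, independently of the pilot.

Replacing a column by $(w\sigma(\hat a+b),w\sigma(-\hat a-b))$, with $z,b^\pm$ unchanged, makes (A.9) symmetric. It changes each slot's law by at most $2\sum_i|x_i-w_i\sigma(\hat a_i+b)|/z$ in total variation. Hence under $H_0$,
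$$\operatorname{asym}\lesssim\sum_j\Delta_j(\hat a)\lesssim\sqrt{nI}+J\log n,$$
which is an arbitrarily small multiple of $\delta$.

Suppose next that $\varepsilon n<C_1J\log n$. Since $(\varepsilon n)^4\ge n(IJ)^2$, we have $(J/I)^2\ge n/(C_1\log n)^4$, and so $J/I\gtrsim\log^2n$. Now (A.2) makes $\delta^2$ an arbitrarily large multiple of $NI\log n$.

Apply Lemma A.3(a) to the forms $a_u-a_v$. The minimum in (A.9) equals $\sigma(a_v-a_u)$ times a symmetric factor at most two. Under $H_0$, the representative of $a^*$ therefore has asymmetry $O(1/n)$. On a separate sample, choose $\hat a$ in this finite set to minimize the largest estimated ratio $\operatorname{asym}/\delta$ among the experiments being run. By Lemma A.3(b), their true ratios are arbitrarily small with high probability.

In either case, apply Proposition A.2 with $a=\hat a$ and fresh samples, and reject if any experiment rejects. Steps 3 and 5 give case (i) under $H_0$. Step 4 gives case (ii) for at least one experiment under $H_1$. $\square$

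### A.4. Proof of the upper bound in Theorem 3.2

Constants may now depend on $K$ and $\varepsilon$. Let $n$ be a large multiple of (3.2). Put $\lambda_j=n\sum_{i,t}p_{ijt}$. Split column $j$ into $z_j$ slots, where $z_j$ is one plus its count in a pilot sample.

*The experiments.* Fix $a\in\mathbb R^{I\times K}$. We use one experiment for each sequence $t_1,\dots,t_\ell$ of distinct tables, where $2\le\ell\le K$ and $t_{\ell+1}=t_1$. Its moves are $(j,i_1,\dots,i_\ell,\pm)$, and reversal changes the sign. Put
$$g=\pm\sum_r(\mathbf e_{i_rt_r}-\mathbf e_{i_rt_{r+1}}),\qquad f=\begin{cases}\pm(\mathbf e_{i_1j}-\mathbf e_{i_2j}),&\ell=2,\\ \pm\mathbf e_j,&\ell\ge3.\end{cases}$$
A slot with exactly one observation from each of these tables chooses a uniform sign. It reads $i_r$ from table $t_r$ if the sign is positive, and from table $t_{r+1}$ otherwise. It outputs the move with probability $\sigma(-a\cdot g)$. Under $H_0$ the experiment is logistic with $\varphi=a^*-a$.

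*One column.* Let $q_{it}=np_{ijt}/\lambda_j$. With $g$ taken at the positive sign, put
$$F(i_1,\dots,i_\ell)=\sigma(-a\cdot g)\prod_rq_{i_rt_r}-\sigma(a\cdot g)\prod_rq_{i_rt_{r+1}}.$$
Call the column *discrepant* if $q$ has $L_1$ distance at least $\varepsilon/(2K)$ from all arrays $e^{c_i+a_{it}+b_t}$. We claim that such a column satisfies $\|\sum Ff\|_1\ge c$ in some experiment.

Define
$$d_i^{tt'}(b)=q_{it}\sigma(a_{it'}-a_{it}+b)-q_{it'}\sigma(a_{it}-a_{it'}-b).$$
Put $\eta=\varepsilon/(8K^3)$ and $\beta_{tt'}=\sup\{b:\sum_i d_i^{tt'}(b)_+\le\eta\}\in(-\infty,\infty]$.

Suppose that the inequalities $b_{t'}-b_t\le\beta_{tt'}$ had a solution. For the row probabilities $\pi_{it}\propto e^{a_{it}+b_t}$ we would get
$$\sum_{i,t}|q_{it}-q_{i+}\pi_{it}|\le\sum_{i,\,t\ne t'}|d_i^{tt'}(b_{t'}-b_t)|\le2K^2\eta,$$
contradicting discrepancy. An infeasible system of difference inequalities has a negative simple cycle. Hence there are distinct $t_1,\dots,t_\ell$ and numbers $u_r>\beta_{t_rt_{r+1}}$ with $\sum u_r=0$.

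Let $x'_r(i)$ and $y'_r(i)$ be the two terms of $d_i^{t_rt_{r+1}}(u_r)$. The identity
$$\sigma\Big(\sum v_r\Big)=\frac{\prod\sigma(v_r)}{\prod\sigma(v_r)+\prod\sigma(-v_r)}$$
shows that $F$ equals $\prod x'_r(i_r)-\prod y'_r(i_r)$ times a factor at least one. Summing over tuples with $x'_r(i_r)>y'_r(i_r)$ for all $r$ gives $\|F\|_1\ge\eta^\ell$.

Suppose all experiments of length two have $\|\sum Ff\|_1\le\gamma^2$. By (A.7), each pair $(q_{\cdot t_r},q_{\cdot t_{r+1}})$ is within $O(\gamma)$ of a pair whose ratio in row $i$ is $e^{a_{it_r}-a_{it_{r+1}}+h_r}$. Make this replacement separately in the $r$th factors of the two products defining $F$.

The array $F$ changes by $O(\gamma)$ in $L_1$, and afterwards every entry has the sign of $\sum h_r$. Hence $|\sum F|\ge\eta^\ell-O(\gamma)$. For small $\gamma$ this forces $\ell\ge3$, since $F$ is antisymmetric when $\ell=2$. The claim follows.

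*Total drift.* Under $H_1$, for every $a$, the discrepant columns have $\sum\lambda_j\ge\varepsilon n/2$. Discard the columns with $\lambda_j<\varepsilon n/(8J)$ or $z_j/(1+\lambda_j)\notin[1/C,C]$. For large $C$, their total mean count is at most $\varepsilon n/4$ with high probability.

Each remaining discrepant column contributes at least $cz_j(\lambda_j/z_j)^\ell$ to the drift of some experiment. There are boundedly many experiments. For every $a$, one of them therefore has drift at least
$$\delta_\ell=cn\min(1,n/J)^{\ell-1}.$$

*Verification of (A.2).* Here $N=n$ and $V=IK$. If $n\ge J$, then (A.2) follows from $n\ge C(IJ)^{2/3}$, and $I\le n^{3/4}$.

If $n<J$, then $I^2\le n<J$. For $\ell=2$ we have $D=IJ$, and (A.2) follows from $n^7\ge CI^2J^6$. For $\ell\ge3$ we have $D=J$, and it follows from $n^{4K-1}\ge CJ^{4K-2}$. The last inequality also gives $\delta_K^2/n\gtrsim n^{K/(2K-1)}$, where the exponent exceeds $1/2$.

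In both cases $\sqrt{nV\log n}+V\log n$ is negligible compared with $\delta_K$. Apply Lemma A.3 to the forms $a\cdot g(m)$, and select $a$ to minimize the largest estimated asymmetry. Under $H_0$ the representative of $a^*$ has asymmetries $O(n^{-2})$, so those of the selected point are negligible compared with $\delta_K$. Proposition A.2, applied to each experiment on fresh samples, completes the proof. $\square$

### A.5. Proof of the lower bounds

We construct two priors on arrays $x$ of Poisson means, the first supported on $\mathcal C$. With high probability, each table will yield at least $n$ observations and have total mean at most $C_0n$. Under the second prior we will have $\Delta(x)\ge C_0\varepsilon n$ with high probability.

The set $\mathcal C$ is invariant under rescaling of individual tables. Normalization thus gives instances of $H_0$ and $H_1$. It suffices to show that the two Poisson mixtures are close in total variation.

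*Separation.* Column $J$ is a deterministic anchor. Its entries are equal on a prescribed support, and its total is a large constant multiple of $n$. The support is the whole column except in (iv) below.

Consider a cycle of cells $(i,t)$ of bounded length in that support. For positive members of $\mathcal C$, the alternating sum of logarithms around the cycle is the same in every column. In the anchor this sum is zero.

Suppose that in $M$ columns it has absolute value at least $\gamma$, where $\gamma\le1$, and the entries on the cycle are at least $h$. Suppose also that the anchor entries are $\gtrsim Jh$. Any member of $\mathcal C$ must make a relative error $\gtrsim\gamma$ on the cycle, either in the anchor or in each of these $M$ columns. Therefore
$$\Delta(x)\gtrsim\gamma hM. \tag{A.10}$$
These bounds add over cycles in disjoint sets of rows.

Below, $L$ is a large constant and $\varepsilon\le1/(2L)$. For two tables, group the first $I'=2\lfloor I/2\rfloor$ rows into consecutive pairs. Unused cells outside the anchor have mean zero.

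*(i) The first term of (3.1).* We use sign perturbations as in [13]. A unit consists of the four cells of one row pair in one non-anchor column, so there are $U\asymp IJ$ units. Give them means $(n/U)\{1+\gamma\xi(-1)^{i+t}\}$, with an independent uniform sign $\xi$ for each unit. Take $\gamma=0$ under the first prior and $\gamma=L\varepsilon$ under the second.

Separation follows from (A.10). The chi-squared divergence is $\cosh(4n\gamma^2/U)^U-1$, which is small for $n\le c\sqrt U/\varepsilon^2$.

*A masking bound.* The other constructions hide light units among heavy ones, following [5, 7, 9]. Each of $U$ independent units is heavy with probability $\pi=\min(1/2,n/U)$. Its means then form a probability vector drawn from a law common to both priors. Otherwise its means are $\lambda q$, where $\lambda=L\varepsilon n/U$ and the probability vector $q$ has law $\Pi_0$ or $\Pi_1$. The expected total outside the anchor is at most $2n$.

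Let $P_{0k},P_{1k},Q_k$ be the laws of $k$ ordered draws from the two light mixtures and the heavy mixture. Suppose that
$$P_{0k}=P_{1k}\quad(k<r),\qquad\sum\frac{(P_{1k}-P_{0k})^2}{Q_k}\le C^k\zeta^2,\qquad U\zeta^2\gtrsim1.$$
For $\lambda\le1$, the chi-squared divergence of one unit is at most
$$\frac e\pi\sum_{k\ge r}\frac{\lambda^{2k}C^k\zeta^2}{k!}\lesssim\frac{\lambda^{2r}\zeta^2}\pi.$$
The two mixtures are consequently close whenever
$$(\varepsilon n)^{2r}\le c\,\zeta^{-2}U^{2r-2}\min(n,U), \tag{A.11}$$
a condition that also ensures $\lambda\le1$.

In each construction, a light unit under $\Pi_1$ violates the cycle identities by a fixed amount with fixed positive probability. For large $U$, (A.10) then gives $\Delta(x)\gtrsim\lambda U=L\varepsilon n$ with high probability. For bounded $U$, the claimed bounds already follow from (i).

*(ii) The second term of (3.1).* Use the units of (i). Heavy units and $\Pi_0$ are uniform on the four cells. Under $\Pi_1$, take $q_{it}=\{1+\xi(-1)^{i+t}/2\}/4$. Then $r=2$ and $\zeta=1$, and (A.11) gives
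$$n_2\gtrsim\min\{U^{2/3}\varepsilon^{-4/3},\,U^{3/4}\varepsilon^{-1}\}.$$
If the second entry is smaller, then $\varepsilon<U^{-1/4}$ and the bound in (i) exceeds the first entry.

*(iii) The third term of (3.1).* We may assume $J\ge I^2$, since otherwise the second term dominates. Units are now whole columns. Put
$$q_{it}=\{1+y(-1)^t+s\xi_i\}/(2I'),$$
where $\xi_{2l}=-\xi_{2l-1}$ are uniform signs, independent between row pairs. Under $\Pi_0$, $(y,s)$ is $(\pm\frac14,0)$ or $(0,\frac14)$ with probability $1/2$ each. Under $\Pi_1$, it is $(\pm\frac14,\frac14)$ or $(0,0)$ with probability $1/2$ each. The sign of $y$ is uniform.

A heavy column is the equal mixture of the uniform law on all $2I'$ cells and the uniform law on the four cells of a random row pair. Under the first prior, the ratio of the two tables is constant within each column, so $x\in\mathcal C$. When $ys\ne0$, every row pair violates the cycle identity.

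Expand the probability of a sequence of $k$ draws. Terms not containing both $y$ and $s$ cancel between the priors. The others have mean zero unless they contain two factors $y$ and two factors $\xi$ from one row pair. Thus the difference vanishes unless $k\ge4$ and two draws share a row pair.

Such sequences form a fraction at most $k^2/I'$ of all sequences. On them,
$$|P_{1k}-P_{0k}|\le C^k(2I')^{-k},\qquad Q_k\ge\tfrac12I'(4I')^{-k}.$$
We may therefore take $r=4$ and $\zeta=1/I$. Now (A.11) gives the third term, and Theorem 3.1 is proved.

*(iv) The last term of (3.2).* Duplicating the second table transfers the previous bounds to $K$ tables. For the remaining term, support every column on the $2K$ cells $(i,i)$ and $(i,i+1)$, $i\le K$, with table indices taken modulo $K$. Put
$$\Phi(q)=\prod_iq_{ii}-\prod_iq_{i,i+1}.$$
Heavy columns are uniform on these cells. Let $\Pi_0$ be any law with full support on the set of positive probability vectors satisfying $\Phi=0$. Arrays with such columns belong to $\mathcal C$: take $a_{it}=0$ on the cycle and let $a_{it}\to-\infty$ elsewhere.

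We claim that the vector of moments of $\Pi_0$ of degree $2K-1$ lies in the relative interior of the set of all such moment vectors on the simplex. Otherwise, a supporting hyperplane gives a nonzero homogeneous polynomial of degree $2K-1$ that is nonnegative on the simplex and vanishes on the support of $\Pi_0$. As a polynomial in $q_{11}$, it has a double root wherever $\Phi=0$ and all coordinates are positive. By Gauss's lemma it is divisible by $\Phi^2$. This is impossible, since $\Phi^2$ has degree $2K$.

Hence some law $\Pi_1$ has the same moments and gives positive mass to a fixed positive vector with $\Phi\ne0$. Moments of lower degree also agree, because the coordinates sum to one. Taking $r=2K$ and $\zeta=1$ in (A.11) gives $n_K\gtrsim J^{(4K-2)/(4K-1)}$. This proves Theorem 3.2. $\square$

### A.6. Proof of Corollary 4.1

Split the sample, transpose one half, and apply Theorem 3.1 to $(p,p^T)$. If $p$ is quasi-symmetric, this pair belongs to $\mathcal C$.

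Conversely, suppose $\Delta(p,p^T)<\varepsilon/2$, and put $w=p+p^T$. Then some $a,b$ satisfy
$$\sum_{u,v}|p_{uv}-w_{uv}\sigma(a_u+b_v)|<\varepsilon/2.$$
By transposition, the same holds with the logit $-a_v-b_u$. The average of the two logits is $\theta_u-\theta_v$, where $\theta=(a-b)/2$. Since $\sigma$ is monotone, $p$ is at distance less than $\varepsilon$ from the quasi-symmetric table $w_{uv}\sigma(\theta_u-\theta_v)$. This proves the upper bound.

For the lower bound, take two square tables $p_1,p_2$ of order $\lfloor I/2\rfloor$. Place $p_1/2$ and $p_2^T/2$ in opposite off-diagonal blocks, with zeros elsewhere. The result is quasi-symmetric when $\Delta(p_1,p_2)=0$. The corresponding blocks of any quasi-symmetric table form a member of $\mathcal C$, so the distance from quasi-symmetry is at least $\Delta(p_1,p_2)/2$. Theorem 3.1 applies. $\square$
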